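# Identification and Learning of Entire Causal Graphs with Latent Confounders and Post-treatment Selection from Few Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent confounding and post-treatment selection, interventional causal discovery usually returns an equivalence class. Independence and invariance patterns cannot, in general, tell a direct link from an inducing path. We show that this ambiguity is atypical for count-valued variables under randomized interventions. For an open and dense set of mechanisms, the selected data determine every direct causal edge, every confounded pair, and every set of variables under joint selection. No graphical or parametric restriction is imposed. This holds if and only if, for each ordered pair of variables, some experiment targets the first and not the second. Single-variable interventions therefore suffice, and the optimal number of experiments on $n$ variables is $\log_2 n+\frac12\log_2\log_2 n+O(1)$. At in-degree $r$, $O(r^2\log n)$ experiments also determine the children of each non-redundant latent variable, and hence the entire graph. Direct edges and selected sets are moreover identified almost surely under random mechanisms. For direct edges, this remains true when selection depends arbitrarily on all observed and hidden variables, provided that each dose retains a fixed fraction of its units. In contrast, on any fixed finite state space, generic identification requires $n$ experiments with $n-1$ targets each. We give a sound and complete algorithm and a finite-sample guarantee.

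## 1 Introduction

Interventional causal discovery infers causal structure from the way distributions respond to experiments. Two obstacles are common in perturbation studies. Unmeasured variables confound the measured ones, and samples are filtered after the intervention, as in the quality control of single-cell data. Luo et al. (2026) model both obstacles, define $\mathcal{FI}$-Markov equivalence, and propose the $\mathcal F$-FCI algorithm to learn it. Their aim is to decide whether a dependence reflects a direct causal link, direct selection, or only an inducing path. Their method needs a particular kind of intermediate vertex, a Type I inducing node, and they leave the remaining inducing paths as an open problem.

The difficulty is not specific to their method. Even without selection, independence tests may require an intervention on all variables but one to settle a single edge (Eberhardt, 2007; Hyttinen et al., 2011). Known remedies assume a parametric model or a restricted graph (Hyttinen et al., 2012; Kocaoglu et al., 2017). Ansanelli et al. (2024) and Carey et al. (2025) show that, given a very rich supply of experiments, different structures can be told apart by *some* data set. That leaves open whether *typical* data from *few* experiments determine the structure.

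We show that they do, for count-valued variables and interventions that randomize over many doses. The information lies in inequality constraints. A missing link limits how widely the data can vary across doses, and selection loosens this limit by only a bounded factor. A link that is present typically produces unbounded variation.

**Contributions.** First, we give three inequalities that remain valid under selection, one each for a missing edge, confounder and selection variable (Lemmas 1–3). Second, we prove that true links generically violate them, and we characterize the designs that identify all three kinds of links (Theorem 1). Within our setting this answers the open problem of Luo et al., since the type of an inducing node plays no role. Third, we prove an almost-sure version (Theorem 2) and show that unbounded state spaces are necessary (Theorem 3). Fourth, we give a sound and complete algorithm (Theorems 4 and 5) and a sample bound logarithmic in $n$ (Proposition 1).

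## 2 Preliminaries and motivation

We first describe the graphs to be learned (§2.1) and then explain why independence patterns do not determine them (§2.2).

### 2.1 Causal graphs with latent confounders and selection

Let $V=\{1,\dots,n\}$, with $n\ge2$. A *causal graph* $\mathcal G$ consists of a DAG on $V$, exogenous latent variables with children in $V$, and selection variables $S_1,\dots,S_T$ with parent sets $E_1,\dots,E_T\subseteq V$. As in Luo et al. (2026), $|E_t|\ge2$. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the observed parents and children of $v$.

A set of at least two variables is *confounded* if its members share a latent parent. It is *selected* if it is contained in some $E_t$. The direct edges, confounded sets and selected sets determine $\mathcal G$ up to redundant hidden vertices. These are latent variables with fewer than two children, and latent or selection variables whose neighbors all belong to another variable of the same kind (cf. Evans, 2016).

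A *design* is a list $I_0=\varnothing,I_1,\dots,I_K\subseteq V$ of intervention targets.

**Definition 1 (Separating design, sparse set).** Let $r\ge1$. A design is *$r$-separating* if, for every $v$ and every set $A$ of at most $r$ other variables, some $I_k$ contains $A$ but not $v$. A set $F\subseteq V$ is *$r$-sparse* if each of its members has at most $r$ parents in $F$.

Being 1-separating is the ordered pair condition of Hyttinen et al. (2013), and single-variable interventions on all variables satisfy it. Every pair is 1-sparse. If the DAG has in-degree at most $r$, every set is $r$-sparse.

### 2.2 Limitations of independence and invariance patterns

Suppose that $u\to c_i\to v$ for several mediators $c_i$, each confounded with $v$. Every mediator that escapes intervention leaves an inducing path between $u$ and $v$. No conditioning set then separates the two, whether or not $u\to v$ is present.

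The two graphs nevertheless differ. Without the edge, whenever all mediators equal $0$, $X_v$ equals one fixed random variable whose law does not depend on the dose of $u$. Suppose that each dose retains at least half of its units. Suppose also that three doses give $X_v=1,2,3$ respectively, with all mediators at $0$, in 70% of the retained units. That random variable would then take each of three values with probability at least $0.35$, which is impossible. So the edge exists.

This is Pearl's (1995) instrumental argument with an allowance for selection. Our main point is that evidence of this kind typically exists, and that it exists for confounding and selection too.

## 3 New formulation: dose variation meets post-treatment selection

We define the model (§3.1), derive its inequality constraints (§3.2), and characterize identifiability (§3.3). All proofs are in Appendix A.

### 3.1 Modeling mechanisms, experiments and selection

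Observed variables take values in $\mathbb N=\{0,1,2,\dots\}$. Let $\omega$ collect the latent variables and one private noise $\xi_v$ for each $v$. Without loss of generality, these are independent and uniform on $[0,1]$.

For each $v$ and each configuration $\pi$ of $\mathrm{pa}(v)$ there is a *response* $f_{v,\pi}$. This is an arbitrary measurable $\mathbb N$-valued function of $\xi_v$ and the latent parents of $v$. The structural equations are
$$X_v=f_{v,X_{\mathrm{pa}(v)}}(\omega).$$
If $x$ assigns values to a superset of $\mathrm{pa}(v)$, we abbreviate $f_{v,x_{\mathrm{pa}(v)}}$ to $f_{v,x}$.

In experiment $k$, each $u\in I_k$ is instead set to a random *dose*. The doses are independent of each other and of $\omega$. Their laws are fixed and have full support on $\mathbb N$, and the learner need not know them. Let $P_k$ be the resulting law of $X$.

A unit is then retained with probability
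$$s(X)=\prod_t s_t(X_{E_t}),\qquad s_t\in[\beta_t,1].$$
The numbers $\beta_t\in(0,1)$ are fixed along with $\mathcal G$ and satisfy $\prod_t\beta_t\ge\alpha$, where $\alpha\in(0,1)$ is known and may be arbitrarily small. The *data* are the selected laws $\tilde P_k(x)\propto P_k(x)s(x)$. For every event $A$,
$$\alpha P_k(A)\le \tilde P_k(A)\le P_k(A)/\alpha, \tag{1}$$
and the same holds conditionally on any of the doses.

The *mechanism* $\theta$ lists all responses and all values of the $s_t$. We measure the distance between two responses by $\Pr(f\ne g)$ and give the space $\Theta_{\mathcal G}$ of mechanisms the product topology. It is completely metrizable.

**Definition 2 (Generic identifiability).** A feature of causal graphs is *generically identifiable* from a design if there are open dense sets $U_{\mathcal G}\subseteq\Theta_{\mathcal G}$, one for each $\mathcal G$, with the following property. Whenever $\theta\in U_{\mathcal G}$ and $\theta'\in U_{\mathcal G'}$ give the same data, $\mathcal G$ and $\mathcal G'$ agree on the feature.

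Openness and density are also the sense in which faithfulness is typical in nonparametric models (Boeken et al., 2024). We do not assume faithfulness.

### 3.2 Characterizing inequality constraints

The next three lemmas hold for every mechanism. Write $X_{-uv}$ for the variables other than $X_u$ and $X_v$.

**Lemma 1 (What does a missing edge imply?).** *Let $u\in I_k$ and $v\notin I_k$, and suppose that $u\notin\mathrm{pa}(v)$. For every $z$, all doses $a_1,\dots,a_m$ and all distinct values $b_1,\dots,b_m$,*
$$\sum_{j=1}^m\tilde P_k\big(X_v=b_j,\ X_{-uv}=z\mid X_u=a_j\big)\le 1/\alpha. \tag{2}$$

The second inequality concerns a set $F$ with $d=|F|\ge2$. Suppose that its members often agree on one of many values. If they share no latent parent, some member must receive that value from its parents, and forcing the value on those parents should reveal this.

Fix a set $J$ of $m$ positive integers. For $j\in J$, let $x^j$ equal $j$ on $F$ and $0$ elsewhere. For each $v\in F$, choose an experiment $k(v)$ that targets all of $\mathrm{pa}(v)\cap F$ but not $v$. Let $\Lambda_k$ be the event that some $w\notin I_k$ has a parent in $F$ with value in $J$, and that either $w\in F$ and $X_w\notin J$, or $w\notin F$ and $X_w\ne0$. This event accounts for indirect routes. Put
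$$\eta=m\min_{j\in J}\tilde P_0(x^j),\qquad 
\sigma=\sum_{v\in F}\sum_{j\in J}\tilde P_{k(v)}\Big(\{X_v=j\}\cup\Lambda_{k(v)}\ \Big|\ X_{I_{k(v)}}=x^j_{I_{k(v)}}\Big).$$

**Lemma 2 (What does a missing confounder imply?).** *If $F$ is not confounded, then*
$$\sigma\ \ge\ \tfrac14\,\alpha^3\eta^2\,m^{1/d}. \tag{3}$$

The third inequality concerns a set $E$ with $|E|\ge2$. If two doses of a variable both hold its children at zero, any other difference they make must come from selection.

Choose $v\in E$ with no child in $E$, an experiment $k$ with $v\in I_k$, and doses $a\ne a'$. Let $\mathcal C$ be the cube of configurations with $x_v\in\{a,a'\}$, with $x_w\in\{0,1\}$ on $E\setminus\{v\}$, and with $x_w=0$ off $E$. Give its corners signs $\mathrm{sgn}(x)=\pm1$ so that adjacent corners have opposite signs. Let $\Gamma_x$ be the event that $X_{I_k}=x_{I_k}$ and that some $c\in\mathrm{ch}(v)$ has $X_{\mathrm{pa}(c)}=x_{\mathrm{pa}(c)}$ and $X_c\neq0$.

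**Lemma 3 (What does missing selection imply?).** *If $E$ is not selected and $\tilde P_k>0$ on $\mathcal C$, then*
$$\Big|\sum_{x\in\mathcal C}\mathrm{sgn}(x)\log\tilde P_k(x)\Big|\ \le\ \frac1\alpha\sum_{x\in\mathcal C}\frac{\tilde P_k(\Gamma_x)}{\tilde P_k(x)}. \tag{4}$$

A violated instance of (2), (3) or (4) is a *certificate* for $u\to v$, for $F$ or for $E$, respectively. Inequality (2) requires no knowledge of the graph. The other two require only the direct edges.

### 3.3 Identifiability of the causal graph

**Theorem 1 (Characterization of identifying designs).** *The following are equivalent.*

1. *The design is 1-separating.*
2. *The direct edges are generically identifiable.*
3. *The direct edges, the confounded pairs and the selected sets are generically identifiable.*

*If the design is $r$-separating, the $r$-sparse confounded sets are generically identifiable as well.*

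**Corollary 1 (Number of experiments).** *The least $K$ for which these three statements can hold is the least $K$ with $\binom K{\lfloor K/2\rfloor}\ge n$. It equals $\log_2n+\frac12\log_2\log_2n+O(1)$.*

*Among graphs in which the children of each latent variable form an $r$-sparse set, $\lfloor e(r+1)^2\ln n\rfloor+1$ experiments generically identify the entire graph, up to redundant hidden vertices.*

The second statement covers graphs of in-degree $r$ with arbitrary latent variables. It also covers arbitrary DAGs whose latent variables have at most $r+1$ children. When every latent variable has two children, any 1-separating design identifies the entire graph.

Topological genericity does not imply probability one. For direct edges and selected sets we obtain both, through the following property.

**Definition 3 (Steerability).** A *prescription* at $u$ assigns

- values $b_{c,y}\in\mathbb N$ to finitely many pairs $(c,y)$, where $c\in\mathrm{ch}(u)$ and $y$ configures the other parents of $c$, and
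- numbers $\gamma_{t,y}\in[\beta_t,1]$ to finitely many pairs $(t,y)$, where $u\in E_t$ and $y$ configures $E_t\setminus\{u\}$.

A value $a$ of $X_u$ *meets it within $\varepsilon$* if $\Pr(f_{c,(a,y)}\ne b_{c,y})<\varepsilon$ and $|s_t(a,y)-\gamma_{t,y}|<\varepsilon$ for all of these pairs. A mechanism is *steerable* if every prescription is met, within every $\varepsilon>0$, by infinitely many values. It is *positive* if $P_0(x)>0$ for all $x$.

**Lemma 4 (When is a mechanism steerable?).** *Steerable positive mechanisms are dense in $\Theta_{\mathcal G}$. A random mechanism with independent coordinates is almost surely steerable under two conditions:*

- *for each $v$, the responses $f_{v,\pi}$ have a common law whose support contains every constant response;*
- *for each $t$, the values of $s_t$ have a common law with support $[\beta_t,1]$.*

For example, take discrete latent variables and draw the rows of each conditional probability table independently from a Dirichlet process whose base measure charges every count. The responses then satisfy the first condition, and the mechanism is almost surely positive.

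**Theorem 2 (Identification under steerability).** *Let the mechanism be steerable and the design 1-separating.*

*(a) The edge $u\to v$ is present if and only if it has a certificate. This remains true for every selection rule that retains at least a fraction $\alpha$ of the units with $X_u=a$, for all $k$, $u\in I_k$ and $a$. The rule may be deterministic, may depend on all observed variables, latent variables and noises, and may differ between experiments.*

*(b) If the mechanism is also positive and selection is as in §3.1, a set is selected if and only if it has a certificate.*

**Remark 1.** Part (a) covers selection before treatment (Dai et al., 2025). It also covers quality control that depends on all genes at once, which can destroy every conditional independence. Since the statement holds for all smaller $\alpha$ too, $u\to v$ is present exactly when the left side of (2) is unbounded. Identification of the edges therefore does not require knowing $\alpha$.

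The unbounded state space is essential.

**Theorem 3 (Bounded state spaces).** *Replace $\mathbb N$ by a fixed finite set with at least two elements. If the direct edges are generically identifiable, even among graphs without selection, then the design contains all $n$ targets $V\setminus\{v\}$.*

## 4 Algorithm: learning from certificates

Every instance of (2)–(4) involves finitely many events from the countable algebra generated by the events $\{X_v=b\}$. Fix an enumeration $A_1,A_2,\dots$ of this algebra. Fix also an enumeration of the instances of (2) and, for each candidate DAG, of (3) and (4).

> **Algorithm 1: Learning the causal graph from certificates**
>
> **Input:** $N$ independent retained samples from each experiment of an $r$-separating design, the bound $\alpha$, and $\delta\in(0,1)$.
>
> **Step 1: Estimate probabilities.** In each experiment, compute the empirical frequencies of $A_1,\dots,A_N$. Set $\rho_N=\sqrt{\ln(4(K+1)N^3/\delta)/(2N)}$. An instance is *confirmed* if it is among the first $N$ of its kind, involves only these events, and is well defined and violated for all probabilities within $\rho_N$ of the frequencies.
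>
> **Step 2: Get the direct edges.** Report $u\to v$ if an instance of (2) for this pair is confirmed.
>
> **Step 3: Get the confounders.** Using the reported edges, report an $r$-sparse set $F$ as confounded if an instance of (3) for $F$ is confirmed.
>
> **Step 4: Get the selection structure.** Using the reported edges, report $E$ as selected if an instance of (4) for $E$ is confirmed.

**Theorem 4 (Soundness).** *For every mechanism, with probability at least $1-\delta$, the following hold for all $N$ simultaneously. Every reported edge is present. If all true edges are reported, every set reported in Step 3 is confounded and every set reported in Step 4 is selected.*

**Theorem 5 (Completeness).** *For an open dense set of mechanisms, almost surely and for all large $N$, Algorithm 1 returns exactly the direct edges, the $r$-sparse confounded sets and the selected sets. For every steerable positive mechanism, the same holds for the direct edges and the selected sets.*

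These results give no uniform rate. A rate is available when zeros are frequent, as they are in single-cell counts, and each edge produces enough different responses. Only finitely many doses are then needed.

**Proposition 1 (Finitely many doses and samples).** *Let the design be 1-separating and the in-degree at most $\Delta$, and let $\Delta,M\ge1$. Allow any selection rule that retains each unit with probability at least $\alpha$. Assume that:*

1. *every response $f_{v,\pi}$ is $0$ when $\xi_v<\zeta$, and every dose is $0$ with probability at least $\zeta$;*
2. *each of the doses $0,\dots,M$ has probability at least $q$;*
3. *for each edge $u\to v$, with the other parents of $v$ at $0$,*
$$\sum_{b\le M}\max_{a\le M}\Pr\big(f_{v,(a,0)}=b\big)\ge2\alpha^{-2}\zeta^{-2\Delta}.$$

*Then all direct edges can be recovered with probability at least $1-\delta$ from $O\big(M^2(\alpha q)^{-1}\Delta\log(nM/\delta)\big)$ samples per experiment, in time polynomial in $n^\Delta$ and the sample size.*

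## 5 Conclusion and limitations

For typical mechanisms on counts, logarithmically many randomized experiments separate direct causation, latent confounding and post-treatment selection. The ordered pair condition says exactly which designs achieve this.

The results concern hard interventions with many doses. They do not cover soft interventions or single-level knockouts. They also do not cover continuous variables, for which instrumental constraints can vanish without regularity assumptions (Gunsilius, 2021). For confounders we prove topological genericity only, and the certificates we construct involve rare values. We do not know whether the dependence on $r$ in Corollary 1 is necessary. The paper is theoretical, and we have not measured how often real data contain certificates.

## Appendix A: Proofs of main results

We write $\Pr$ for probability before selection. If $q_k$ is the joint law of the doses, then
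$$P_k(x)=q_k(x_{I_k})\,Q_k(x),\qquad Q_k(x)=\Pr\big(f_{w,x}=x_w\text{ for all }w\notin I_k\big). \tag{5}$$

### Proof of Lemma 1

Since $u\notin\mathrm{pa}(v)$, the configuration $z$ fixes all parents of $v$. The $j$-th event in (2) therefore implies $f_{v,z}=b_j$. Before selection, $f_{v,z}$ is independent of $X_u$, so the $j$-th term is at most $\Pr(f_{v,z}=b_j)/\alpha$. The $b_j$ are distinct, so these probabilities sum to at most $1$.

The only property of selection used here is that each dose of $u$ retains at least a fraction $\alpha$ of its units. ∎

### Proof of Lemma 2

We use the following case of Finner's (1992) inequality. Suppose that each of the events $B_1,\dots,B_d$ is determined by a subset of a finite family of independent variables, and that no variable lies in all $d$ subsets. Then
$$\Pr\Big(\bigcap_iB_i\Big)^{d-1}\le\prod_i\Pr(B_i).$$

We may assume that $\eta>0$. Define
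$$A_v^j=\{f_{v,x^j}=j\},\qquad N_v=\sum_{j\in J}\mathbf 1_{A_v^j}\qquad(v\in F).$$
Both depend only on $\xi_v$ and the latent parents of $v$. Let $H^j$ be the set of $\omega$ that give $X=x^j$ without intervention, and let $H=\bigcup_jH^j$. The sets $H^j$ are disjoint, and $H^j\subseteq\bigcap_{v\in F}A_v^j$. By (1), $\Pr(H^j)\ge\alpha\eta/m$.

**Step 1: the experiments bound $N_v$ on $H$.** Take $i,j\in J$ and $\omega\in H^i\cap A_v^j$. Run experiment $k=k(v)$ with doses $x^j_{I_k}$, and suppose that $\Lambda_k$ does not occur. We show along a topological order that $X_w\in J$ for $w\in F$ and $X_w=0$ for $w\notin F$.

- If $w\in I_k$, this holds by the choice of doses.
- If $w\notin I_k$ has a parent in $F$, that parent has a value in $J$. The claim holds because $\Lambda_k$ does not occur.
- Otherwise all parents of $w$ equal $0$, as they do in $x^i$. Since $\omega\in H^i$, we get $X_w=x_w^i$.

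The parents of $v$ in $F$ are set to $j$, and we have just shown that its other parents equal $0$. Hence $X_v=f_{v,x^j}(\omega)=j$.

So under these doses $H\cap A_v^j$ implies $\{X_v=j\}\cup\Lambda_k$. Summing over $v$ and $j$ and applying (1) gives
$$\sum_{v\in F}\mathbb E[N_v\mathbf 1_H]\le\sigma/\alpha.$$
In particular $\sigma>0$, because $N_v\ge1$ on $H$.

**Step 2: truncation.** Put
$$\tau=\frac{2\sigma}{\alpha^2\eta},\qquad B_v^j=A_v^j\cap\{N_v\le\tau\},\qquad h_j=\min\Big\{\frac{\alpha\eta}m,\ \Pr\Big(\bigcap_{v\in F}B_v^j\Big)\Big\}.$$
Let $O$ be the event that some $N_v$ exceeds $\tau$. Step 1 and Markov's inequality give $\Pr(H\cap O)\le\alpha\eta/2$. Since $H^j\setminus O\subseteq\bigcap_vB_v^j$, we have $h_j\ge\alpha\eta/m-\Pr(H^j\cap O)$. Therefore
$$\sum_jh_j\ge\alpha\eta/2.$$
Also $\sum_j\Pr(B_v^j)=\mathbb E[N_v\mathbf 1_{N_v\le\tau}]\le\tau$ for each $v$.

**Step 3: no common latent parent.** The event $B_v^j$ still depends only on $\xi_v$ and the latent parents of $v$. As $F$ is not confounded, Finner's inequality applies. Together with the AM–GM inequality, it gives
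$$h_j^{(d-1)/d}\le\frac1d\sum_{v\in F}\Pr(B_v^j).$$
Since $\eta\le1$, we have $h_j\le1/m$. Hence
$$\frac{\alpha\eta}2\le\sum_jh_j\le m^{-1/d}\sum_jh_j^{(d-1)/d}\le m^{-1/d}\tau .$$
Substituting the value of $\tau$ gives (3). ∎

### Proof of Lemma 3

For $x\in\mathcal C$, let
$$B_x=\{f_{w,x}=x_w\text{ for all }w\notin I_k\cup\mathrm{ch}(v)\}.$$
This event does not depend on $x_v$, and $Q_k(x)\le\Pr(B_x)$.

Suppose that the doses are $x_{I_k}$, that $\omega\in B_x$, and that $X\ne x$. The first variable that differs from $x$, in a topological order, must be a child $c$ of $v$. Its parents agree with $x$, and $x_c=0$ because $c\notin E$. So $\Gamma_x$ occurs.

It follows that $e_x=\log\big(\Pr(B_x)/Q_k(x)\big)$ satisfies
$$0\le e_x\le\frac{\Pr(B_x)-Q_k(x)}{Q_k(x)}\le\frac{P_k(\Gamma_x)}{P_k(x)}\le\frac1\alpha\,\frac{\tilde P_k(\Gamma_x)}{\tilde P_k(x)}. \tag{6}$$
The last step uses $\alpha\le s\le1$. By (5),
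$$\log\tilde P_k(x)=\text{const}+\log q_k(x_{I_k})+\log\Pr(B_x)+\sum_t\log s_t(x_{E_t})-e_x .$$

The signed sum over $\mathcal C$ annihilates every function that ignores some coordinate in $E$. This applies to the constant and to $\log\Pr(B_x)$. It also applies to each single-variable term of $\log q_k$, since $|E|\ge2$. Thus
$$\sum_{x\in\mathcal C}\mathrm{sgn}(x)\log\tilde P_k(x)=\sum_{t:\,E\subseteq E_t}\ \sum_{x\in\mathcal C}\mathrm{sgn}(x)\log s_t(x_{E_t})-\sum_{x\in\mathcal C}\mathrm{sgn}(x)\,e_x. \tag{7}$$
If $E$ is not selected, the first sum on the right is empty, and (6) gives (4). ∎

### Proof of Lemma 4

It suffices to consider countably many prescriptions and tolerances. For a fixed prescription at $u$, different values $a$ involve disjoint sets of coordinates of $\theta$.

Under the random model, the events that $a$ meets the prescription within $\varepsilon$ are therefore independent, with a common positive probability. Almost surely, infinitely many of them occur.

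For density, note that a basic open set constrains only finitely many coordinates. For each $a_0$, the mechanisms in which some $a>a_0$ meets a given prescription within $\varepsilon$ therefore form an open dense set. For each $x$, the condition $P_0(x)>0$ is open by (5). It is dense because we may redefine each $f_{v,x}$ to equal $x_v$ when $\xi_v$ is very small. Baire's theorem completes the proof. ∎

### Proof of Theorem 2

Lemmas 1 and 3 show that a certificate implies the link. We prove the converses.

**(a)** Let $u\to v$, and choose $k$ with $u\in I_k$ and $v\notin I_k$. Put
$$C=(\mathrm{ch}(u)\cup\mathrm{ch}(v))\setminus(I_k\cup\{v\}).$$
Define a vector $Y$ on $V\setminus\{u,v\}$ by running experiment $k$ with every variable in $C$ fixed at $0$. No equation of $Y$ reads $X_u$ or $X_v$, so $Y$ depends only on $\omega$ and the other doses.

Choose a finite set $Z$ with $\Pr(Y\in Z)\ge1-\alpha/4$. Let $\varepsilon=\alpha/(4n|Z|)$, and fix an integer $m>2|Z|/\alpha$.

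By steerability at $v$, there are distinct values $b_1,\dots,b_m$ such that $f_{c,(b_j,z)}$ is within $\varepsilon$ of the constant $0$ for all $c\in C\setminus\mathrm{ch}(u)$ and all $z\in Z$. For each $j$, steerability at $u$ then gives a dose $a_j$ such that, for all $z\in Z$,

- $f_{v,(a_j,z)}$ is within $\varepsilon$ of the constant $b_j$, and
- $f_{c,(a_j,b_j,z)}$ is within $\varepsilon$ of $0$ for all $c\in C\cap\mathrm{ch}(u)$.

Fix $j$ and condition on $X_u=a_j$. We have prescribed at most $n|Z|$ responses for this $j$. With probability at least $1-\alpha/2$, all of them take their prescribed values and $Y\in Z$. In that case, induction along a topological order gives $X_v=b_j$ and $X_{-uv}=Y$.

The dose $a_j$ retains at least a fraction $\alpha$ of its units. The exceptional event therefore has probability at most $1/2$ after selection, whatever the selection rule. Hence
$$\sum_{z\in Z}\sum_{j=1}^m\tilde P_k(X_v=b_j,\ X_{-uv}=z\mid X_u=a_j)\ \ge\ \frac m2\ >\ \frac{|Z|}\alpha,$$
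and some $z\in Z$ violates (2).

**(b)** Let $E\subseteq E_{t_0}$. Let $v$ be the last member of $E$ in a topological order, and choose $k$ with $v\in I_k$. In the notation of the proof of Lemma 3, the number $\gamma=\min_{x\in\mathcal C}\Pr(B_x)$ does not depend on $a$ or $a'$. It is positive because $\Pr(B_x)\ge P_0(x)$.

Let $\varepsilon<\gamma/n$. By steerability at $v$, choose $a\neq a'$ such that, at all corners $x\in\mathcal C$,

- each $f_{c,x}$ with $c\in\mathrm{ch}(v)$ is within $\varepsilon$ of $0$, and
- each $s_t(x_{E_t})$ with $E\subseteq E_t$ is within $\varepsilon$ of $1$, except that $s_{t_0}$ is within $\varepsilon$ of $\beta_{t_0}$ at one corner.

Then $Q_k(x)\ge\gamma-n\varepsilon>0$ and $P_k(\Gamma_x)/P_k(x)\le n\varepsilon/(\gamma-n\varepsilon)$. Selection multiplies this ratio by at most $1/\alpha$. As $\varepsilon\to0$, the right side of (4) therefore tends to $0$. By (6) and (7), the left side tends to $|\log\beta_{t_0}|>0$. So (4) is violated for small $\varepsilon$. ∎

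### Proof of Theorem 1

**Sufficiency.** Let the design be $r$-separating. Let $U_{\mathcal G}$ consist of the mechanisms under which every edge, every $r$-sparse confounded set and every selected set of $\mathcal G$ has a certificate.

On $U_{\mathcal G}$, Lemma 1 shows that the edges are exactly the pairs with a certificate, so the data determine them. Given the edges, Lemmas 2 and 3 show in the same way that the data determine the other two families. It remains to prove that, for each of the finitely many links, the mechanisms with a certificate form an open dense set.

*Openness.* By (5), each $P_k(x)$ is continuous in $\theta$. Scheffé's lemma then gives continuity of $P_k$ in total variation. Since $s(x)$ is continuous in $\theta$ and lies in $[\alpha,1]$, the same holds for $\tilde P_k$. A certificate is a strict inequality between continuous functions of finitely many probabilities, so it persists near $\theta$.

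*Density for edges and selected sets.* This follows from Lemma 4 and Theorem 2.

*Density for confounded sets.* Let $F$ be $r$-sparse with a common latent parent $L$. The experiments $k(v)$ exist by Definition 1. Consider a basic neighborhood of some mechanism. It constrains finitely many responses, each to within $4\kappa$ for some $\kappa\in(0,1)$. We leave the selection probabilities unchanged.

Choose $M$ so that every constrained response has parent values at most $M$ and exceeds $M$ with probability less than $\kappa$. Replace each constrained response $f$ by $\min(f,M)$, and replace all other responses by $0$.

For an integer $m$, let $J=\{M+1,\dots,M+m\}$. Call a parent configuration *special* if it contains a value in $J$. No special configuration is constrained. Now modify the responses as follows.

- Let $w\notin F$. At special configurations, output $0$. At the others, output $0$ when $\xi_w<\kappa$ and keep the response otherwise.
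- Let $w\in F$. When $L<\kappa$, output $M+1+\lfloor mL/\kappa\rfloor$. When $L\ge\kappa$, output $M+1$ at special configurations and keep the response at the others.

Each constrained response has moved by less than $2\kappa$, so the new mechanism lies in the neighborhood for every $m$.

Without intervention, $X=x^j$ whenever $L$ lies in the corresponding interval of length $\kappa/m$ and $\xi_w<\kappa$ for all $w\notin F$. Thus $\eta\ge\alpha\kappa^n$ by (1).

The events $\Lambda_k$ are impossible. Under any doses, an untargeted $v\in F$ takes each value $j>M+1$ in $J$ with probability $\kappa/m$. It takes the value $M+1$ with probability at most $1$. Thus $\sigma\le2d/\alpha$.

Neither bound depends on $m$, so (3) is violated for large $m$. This proves the last claim of the theorem. With $r=1$ it gives (1 ⇒ 3), and (3 ⇒ 2) is immediate.

**Necessity (2 ⇒ 1).** Suppose that every experiment that targets $u$ also targets $v$. Let $\mathcal G$ have only the edge $u\to v$. Let $\mathcal G'$ have no edges and one latent variable, with children $u$ and $v$. Neither graph has selection.

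Let $\mu$ consist of the observational law of $(X_u,X_v)$ and the marginal laws of the other variables, with the total variation topology. In both graphs the data are the same function of $\mu$.

For $\mathcal G'$, the map $\theta'\mapsto\mu$ is continuous and onto. So every dense subset of $\Theta_{\mathcal G'}$ has a dense image.

For $\mathcal G$, every nonempty open set has an image with nonempty interior. To see this, note that if a law is within total variation distance $\varepsilon$ of the law of a response $f$, then it is the law of a response within $\varepsilon$ of $f$. This holds because the noise is atomless. A basic open set constrains $f_{v,a}$ for only finitely many $a$. Its image therefore contains every $\mu$ that gives these values $a$ positive probability and for which the relevant marginal and conditional laws lie in certain open balls. These $\mu$ form a nonempty open set.

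Hence any open dense subsets of $\Theta_{\mathcal G}$ and $\Theta_{\mathcal G'}$ contain mechanisms with the same data, although the two graphs have different edges. ∎

### Proof of Corollary 1

A design is 1-separating exactly when the $n$ sets $\{k:v\in I_k\}$ are pairwise incomparable. By Sperner's theorem, such subsets of $\{1,\dots,K\}$ exist exactly when $\binom K{\lfloor K/2\rfloor}\ge n$. This argument is due to Spencer (1970). Stirling's formula gives the asymptotic form.

For the second claim, put each variable in each $I_k$ independently with probability $r/(r+1)$. One experiment serves a given pair $(A,v)$ of Definition 1 with probability at least $1/(e(r+1))$. There are at most $n^{r+1}$ such pairs. By the union bound, an $r$-separating design exists when $K>e(r+1)^2\ln n$. Subsets of $r$-sparse sets are $r$-sparse, so Theorem 1 identifies all confounded sets. ∎

### Proof of Theorem 3

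Identify the state space with $\mathbb Z_M$, and suppose that $V\setminus\{v\}$ is not a target. Let $\mathcal G$ be a complete DAG with first vertex $u$ and last vertex $v$, together with one latent parent $L$ of all variables. Let $\mathcal G^-$ be $\mathcal G$ without $u\to v$.

Represent the data by the vector $\big(M^{n-|I_k|}Q_k(x)\big)_{k,x}$. Given $L$, this vector has the form
$$\prod_{w\notin I_k}(1+h_w(x))=\sum_{B\subseteq V}\mathbf 1[B\cap I_k=\varnothing]\prod_{w\in B}h_w(x).$$
Here $h_w\ge-1$ is an arbitrary function of $(x_w,x_{\mathrm{pa}(w)})$ with mean zero in $x_w$. The data that a graph can produce form the convex hull of these vectors.

Rescaling the $h_w$ separately isolates the term of each $B$. By Fourier expansion, the complex linear span of the possible data is therefore spanned by the vectors
$$e(B,\chi)=\big(\mathbf 1[B\cap I_k=\varnothing]\,\chi(x)\big)_{k,x},\qquad\chi=\prod_{w\in B}\chi_w,$$
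where $\chi_w$ is a character of $(x_w,x_{\mathrm{pa}(w)})$ that is nontrivial in $x_w$.

We show that the two graphs have the same span. Generators with $v\notin B$ are common to both. If $v\in B$, then $\chi$ is nontrivial in $x_v$. Fix any such $\chi$.

In $\mathcal G^-$, the vector $e(B,\chi)$ is a generator whenever $B$ contains $v$ and some $w\notin\{u,v\}$. Indeed, $\chi_w$ can set the frequency of $x_u$, and $\chi_v$ can set all other frequencies. It is also a generator for $B=\{v\}$ if $\chi$ is trivial in $x_u$, and for $B=\{u,v\}$ otherwise. So at most one set $B\ni v$ is missing. Its vector lies in the span of the others, because
$$\sum_{B\ni v}(-1)^{|B|-1}\mathbf 1[B\cap I_k=\varnothing]=\mathbf 1[I_k=V\setminus\{v\}]=0\quad\text{for every }k.$$

Both convex sets lie in the hyperplane on which the block $k=0$ has average $1$. They therefore have the same affine hull, and the set for $\mathcal G^-$ is contained in the set for $\mathcal G$.

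Every nonempty open subset of $\Theta_{\mathcal G^-}$ has an image with nonempty interior in this hull. This is because, for small $\kappa$, we can substitute an arbitrary model of $\mathcal G^-$ on the event $L<\kappa$. Every dense subset of $\Theta_{\mathcal G}$ has a dense image in the convex set for $\mathcal G$. The two images meet, so the edge $u\to v$ is not generically identifiable. ∎

### Proofs of Theorems 4 and 5

By Hoeffding's inequality, the probability that some frequency in Step 1 errs by more than $\rho_N$ is at most
$$2(K+1)Ne^{-2N\rho_N^2}=\delta/(2N^2).$$
These bounds sum to less than $\delta$. When no frequency errs, every confirmed instance is violated by the true data. Lemmas 1–3 now give Theorem 4.

By the Borel–Cantelli lemma, almost surely no frequency errs for all large $N$. Since $\rho_N\to0$, each fixed certificate is then eventually confirmed. For $\theta\in U_{\mathcal G}$, Step 2 is therefore eventually exact, and then so are Steps 3 and 4. For steerable positive mechanisms, the same argument applies with the certificates from Theorem 2. ∎

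### Proof of Proposition 1

For each ordered pair $(u,v)$, fix $k$ with $u\in I_k$ and $v\notin I_k$. For $W\subseteq V\setminus\{u,v\}$ with $|W|\le\Delta$, put
$$\Phi(u,v,W)=\sum_{b\le M}\max_{a\le M}\tilde P_k(X_v=b,\ X_W=0\mid X_u=a).$$
If $\mathrm{pa}(v)\subseteq W$, the proof of Lemma 1 gives $\Phi\le1/\alpha$.

Suppose instead that $u\in\mathrm{pa}(v)$. The set $(W\cup\mathrm{pa}(v))\setminus\{u\}$ has at most $2\Delta$ members. Each is forced to $0$ by its own noise or dose with probability at least $\zeta$. These events are independent of each other and of $f_{v,(a,0)}$. By (1) and the third assumption, $\Phi\ge2/\alpha$.

Each dose $a\le M$ has probability at least $\alpha q$ after selection. At the stated sample size, the Chernoff and Hoeffding bounds show that, with probability at least $1-\delta$, all of the at most $n^{\Delta+2}(M+1)^2$ conditional probabilities are estimated to within $1/(3(M+1))$. Every $\Phi$ is then estimated to within $1/3<1/(2\alpha)$.

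For each $v$, return a smallest $W$ whose estimated $\Phi(u,v,W)$ is below $3/(2\alpha)$ for all $u\notin W\cup\{v\}$. The set $\mathrm{pa}(v)$ passes this test, and every set of size at most $\Delta$ that omits a parent fails it. So the output is $\mathrm{pa}(v)$. ∎

## Appendix B: Related work

**When independence and invariance patterns are used.** Kocaoglu et al. (2019) and Zhou et al. (2025) characterize interventional Markov equivalence with latent variables. Dai et al. (2025) treat selection before treatment, and Luo et al. (2026) treat selection after it. Hou et al. (2026) show that single-target interventions on all variables reduce their equivalence class of summary graphs to one member. Our target is the underlying graph, including the links that an inducing path can hide.

**When the number of experiments matters.** The ordered pair condition and its combinatorics come from Eberhardt (2007) and Hyttinen et al. (2012, 2013), who use it to identify linear models. Kocaoglu et al. (2017) recover nonparametric graphs with pairwise confounders and no selection, using a number of experiments that grows with the degree. The bound in the first part of Corollary 1 has no such dependence.

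**When inequality constraints are used.** Lemma 1 is Pearl's (1995) instrumental inequality with a factor for selection. Bonet (2001) studies how such constraints depend on the number of levels, and Kang and Tian (2006) give interventional inequalities. The ideas of holding intermediate variables fixed and treating them as a bottleneck appear in Evans (2012) and Finkelstein et al. (2021). Agreement among many variables is used to infer common ancestors by Steudel and Ay (2015), and Renou et al. (2019) apply Finner's inequality to networks. Lemma 2 combines these ideas with interventions, so that the confounded variables may also cause one another.

**When distinguishability or typicality is studied.** Ansanelli et al. (2024) and Carey et al. (2025) determine which structures can be distinguished by some data set under very rich probing schemes. Ansanelli et al. (2026) give evidence that inequality constraints are common among causal structures. Our question is whether typical mechanisms violate the inequalities of the wrong structures. We take the topological notion of typicality from Ibeling and Icard (2021) and Boeken et al. (2024). The use of rare doses resembles identification at infinity in sample selection models (Chamberlain, 1986).
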